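# Fractional Packings Do Not Round in Hypergraphs of Bounded Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum number of disjoint hypertrees in a hypergraph is its fractional packing value, rounded down. We show that nothing similar holds for connected spanning sub-hypergraphs, covers or matchings, even if the rank γ is fixed and the fractional value tends to infinity. Parallel hyperedges are allowed. For every sufficiently large γ, the fractional and integral values of each of the three problems can differ by a factor Ω(log γ). A constant factor larger than 1 already occurs at rank 3 for the chromatic index and for packing covers, and at rank 4 for packing connected spanning sub-hypergraphs. In particular, Kahn's conjecture that the chromatic index of a bounded-rank hypergraph is asymptotic to its fractional chromatic index is false for every rank γ ≥ 3.

## 1 Introduction

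Let $H=(V,E)$ be a hypergraph of rank $\gamma$, where the rank is the maximum size of a hyperedge. We consider the problem of decomposing $E$ into as many connected spanning sub-hypergraphs as possible, and ask how well its fractional relaxation predicts the answer.

For graphs the prediction is exact up to rounding, by the tree packing theorem of Tutte and Nash-Williams. Frank, Király and Kriesell [7] extended that theorem to hypertrees, and Fukunaga [8] used fractional hypertree packings to compute minimum multiway cuts when $\gamma$ and the number of parts are fixed. A connected hypergraph need not contain a hypertree, however. For connected spanning sub-hypergraphs, hypertrees guarantee only a $1/(\gamma-1)$ fraction of the fractional value. One may hope that this loss disappears when $\gamma$ is fixed and the fractional value grows.

For decompositions into matchings, the same hope is a conjecture of Kahn [11, 12].

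**Conjecture 1 (Kahn).** *For every $\gamma$ and $\epsilon>0$, each hypergraph of rank at most $\gamma$, possibly with parallel hyperedges, whose fractional chromatic index $\chi'_f$ is sufficiently large has chromatic index at most $(1+\epsilon)\chi'_f$.*

This paper shows that both hopes fail. We disprove Conjecture 1 at rank 3, which is its first open case as far as we know. We also show that, for large fixed $\gamma$, the fractional relaxation can be wrong by a factor $\Omega(\log\gamma)$ for matchings, for covers and for connected spanning sub-hypergraphs. For covers this order is best possible.

The idea is to make a hypergraph of bounded rank rigid. We prescribe a family of global solutions that forms a fractional decomposition. A bounded-degree system of local tests forces every efficient solution to resemble the prescribed ones. The hyperedges are arranged so that the prescribed solutions overlap too much to give an integral decomposition. The tests come from the theory of inapproximability: they are long code tests [3], similar to those for hypergraph vertex cover [2], and are thinned by random sampling as in [16].

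We next review previous work. Kahn [12] proved Conjecture 1 for multigraphs. Pippenger and Spencer [15] proved that a nearly regular uniform hypergraph of degree $k$ and codegrees $o(k)$ decomposes into $(1+o(1))k$ matchings, and also into $(1-o(1))k$ covers. See the survey [13] for Conjecture 1 and its stronger list version.

Călinescu, Chekuri and Vondrák [5] pack connected spanning sub-hypergraphs with a loss logarithmic in the number of vertices. Bollobás, Pritchard, Rothvoß and Scott [4] proved that minimum degree $\delta$ guarantees $\delta/(\ln\gamma+O(\ln\ln\gamma))$ disjoint covers, building on work on the domatic number [6]. Their examples of tightness work by making every cover large. That argument limits fractional packings as well, so it does not separate fractional from integral packings.

Section 2 introduces notation and basic facts. Section 3 states our results and gives the construction common to all of them. Sections 4, 5 and 6 contain the proofs. Section 7 discusses what remains open.

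## 2 Preliminaries

Parallel hyperedges are allowed throughout. For $F\subseteq E$, let $\deg_F(v)$ be the number of hyperedges of $F$ containing $v$. We call $F$ a *matching* if $\deg_F\le1$ everywhere, a *cover* if $\deg_F\ge 1$ everywhere, and a *perfect matching* if it is both.

The *chromatic index* $\chi'(H)$ is the minimum number of matchings whose union is $E$. Its fractional version $\chi'_f(H)$ is the minimum total weight of non-negatively weighted matchings such that each hyperedge receives weight at least 1.

The maximum number of disjoint covers is $\xi(H)$. The maximum number of disjoint sets $F$ with $(V,F)$ connected is $\tau(H)$. Their fractional versions $\xi_f(H)$ and $\tau_f(H)$ maximize the total weight of such sets, subject to each hyperedge receiving weight at most 1.

The following theorem is not needed in our proofs, but it is the benchmark for our results.

**Theorem 1 (Frank, Király, Kriesell [7]).** *A hypergraph has $k$ disjoint hypertrees if and only if every partition $\mathcal V$ of its vertices is crossed by at least $k(|\mathcal V|-1)$ hyperedges.*

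Every hypertree is connected and spanning. Conversely, a connected spanning set has at least $(|\mathcal V|-1)/(\gamma-1)$ hyperedges crossing $\mathcal V$. Hence $\tau(H)\ge\lfloor\tau_f(H)/(\gamma-1)\rfloor$.

Let $H^+$ be obtained from $H$ by adding one new common vertex to all hyperedges. The connected spanning sets of $H^+$ are exactly the covers of $H$, so

$$\tau(H^+)=\xi(H),\qquad \tau_f(H^+)=\xi_f(H).\tag{1}$$

We use elementary Fourier analysis on $\Omega=\mathbb Z_q^N$ with the uniform measure. A *state* is a pair $\sigma=(s,a)\in[N]\times\mathbb Z_q$, which we identify with the set $\{x\in\Omega: x_s=a\}$. For $f:\Omega\to[0,1]$, let $f[\sigma]$ be the mean of $f$ on $\sigma$.

Let $|\omega|$ be the number of non-zero coordinates of a frequency $\omega$, and put $W_j(f)=\sum_{|\omega|=j}|\hat f(\omega)|^2$. If $\alpha=\mathbb Ef$, then

$$W_0(f)=\alpha^2,\qquad W_1(f)=\frac1q\sum_\sigma(f[\sigma]-\alpha)^2,\qquad \sum_jW_j(f)=\mathbb Ef^2\le\alpha.\tag{2}$$

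A tuple of points of $\Omega$ is *rainbow* if any two of its points differ in every coordinate. Put $\theta=1/(q-1)$. A non-trivial character of $\mathbb Z_q$ has mean $-\theta$ on the non-zero elements. Hence a uniformly random rainbow pair $(x,y)$ satisfies

$$\mathbb E f(x)g(y)=\sum_\omega(-\theta)^{|\omega|}\hat f(\omega)\overline{\hat g(\omega)}.\tag{3}$$

A *random box of side $u$* is a product of $N$ independent uniform $u$-subsets of $\mathbb Z_q$. Let $\langle f\rangle$ be the average of $f$ over this box. By translation invariance, the averages of distinct characters are uncorrelated. The average of a non-trivial character of $\mathbb Z_q$ over one side has second absolute moment $(q-u)/(u(q-1))\le1/u$. Therefore

$$\mathbb E(\langle f\rangle-\alpha)^2\le\sum_{j\ge1}u^{-j}W_j(f).\tag{4}$$

The next lemma is an elementary form of the level-one inequality for global functions (cf. [14]).

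**Lemma 1.** *If $f:\Omega\to[0,1]$ has mean $\alpha$ and $f[\sigma]\le\mu$ for every state $\sigma$, then $W_1(f)\le\alpha(3\alpha+\mu^2)^{1/3}$.*

*Proof.* Put $W=W_1(f)$ and $g(x)=\sum_s(f[(s,x_s)]-\alpha)$. Then $\mathbb Efg=\mathbb Eg^2=W$. The summands of $g$ are independent, have mean zero, and are at most $\mu$ in absolute value. Thus $\mathbb Eg^4\le3W^2+\mu^2W$. Hölder's inequality gives

$$W^4\le(\mathbb Ef^{4/3})^3\,\mathbb Eg^4\le\alpha^3(3W^2+\mu^2W).$$

The claim follows because $W\le\alpha$. □

## 3 Outline of our result

Our first theorem disproves Conjecture 1 by an unbounded factor.

**Theorem 2.** *For every sufficiently large $\gamma$, there are hypergraphs $H$ of rank at most $\gamma$ with $\chi'_f(H)$ arbitrarily large and*

$$\chi'(H)\ge\frac{\ln\gamma}{100}\,\chi'_f(H).$$

The second shows that the failure begins immediately after graphs.

**Theorem 3.** *There is a constant $c>0$ such that, for arbitrarily large $k$, some $k$-regular hypergraph $H$ of rank 3 satisfies*

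$$\chi'_f(H)=\xi_f(H)=k,\qquad\chi'(H)\ge(1+c)k,\qquad\xi(H)\le(1-c)k.$$

*Consequently $H^+$ has rank 4, $\tau_f(H^+)=k$ and $\tau(H^+)\le(1-c)k$.*

Adding private vertices to hyperedges changes neither $\chi'$ nor $\chi'_f$. This gives the following.

**Corollary 1.** *For every $\gamma\ge3$, Conjecture 1 fails for $\gamma$-uniform hypergraphs. For $\gamma\ge4$ it fails even without parallel hyperedges.*

The third theorem treats the two packing problems at large rank.

**Theorem 4.** *For every sufficiently large $\gamma$, there are hypergraphs $H$ of rank at most $\gamma$ with $\xi_f(H)$ arbitrarily large and*

$$\xi(H)\le\frac{10^4}{\ln\gamma}\,\xi_f(H).$$

*The same statement holds for $\tau$ and $\tau_f$.*

Since $\xi_f$ is at most the minimum degree, Theorem 4 and the upper bound of [4] show that the worst asymptotic ratio $\xi_f/\xi$ at rank $\gamma$ is $\Theta(\log\gamma)$.

All our examples are built from the following system of sites and lines. The lines will become hyperedges.

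**Construction 1: Sites and lines**

**Input:** Integers $q,m,b\ge2$ and a divisor $t\ge2$ of $q$.

**Output:** A set $X$ of sites, a family of $t$-subsets of $X$ called lines, and an integer $k$.

**Step 1:** Put $N=mb$, $k=qb$ and $\Omega=\mathbb Z_q^N$. Let $\Pi$ be the set of partitions of $[N]$ into blocks of size $m$. Let $G$ be the subgroup of $\mathbb Z_q$ of order $t$.

**Step 2:** Put $X=\Omega\times\Pi$. The *position* of a site $(x,\pi)$ is $x$.

**Step 3:** For each site $(x,\pi)$ and each block $B\in\pi$, declare the set

$$\{(x+g\cdot\mathbf 1_{[N]\setminus B},\ \pi): g\in G\}$$

to be a line.

The positions of the sites on a line agree on its block and are pairwise different in every other coordinate. Each site is on $b$ lines, so there are $b|X|/t$ lines.

For a state $\sigma$, let $X_\sigma$ be the set of sites with position in $\sigma$, and let $M_\sigma$ be the set of lines contained in $X_\sigma$. The line defined by $(x,\pi,B)$ belongs to $M_{(s,a)}$ exactly when $s\in B$ and $x_s=a$. This gives three properties:

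- (i) The lines in $M_\sigma$ partition $X_\sigma$.
- (ii) Each line belongs to $M_\sigma$ for exactly $m$ of the $qN=mk$ states.
- (iii) A line outside $M_\sigma$ has at most one site in $X_\sigma$.

By (ii), giving weight $1/m$ to each $M_\sigma$ yields a fractional partition of the lines with total weight $k$. The next lemma shows that these sets give nothing close to an integral partition.

**Lemma 2.** *Let $0\le z\le m$, and let $S$ be a set of at most $zk$ states. The fraction of lines outside $\bigcup_{\sigma\in S}M_\sigma$ is at least $(1-z/m)^m-m^2/N$.*

*Proof.* The $m$ states containing a uniformly random line have uniformly random distinct coordinates and independent uniform values. If we instead draw $m$ states independently, they all avoid $S$ with probability at least $(1-z/m)^m$. Their coordinates are distinct except with probability at most $m^2/N$. Conditioned on distinctness, they have the required distribution. □

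For $Y\subseteq X$, let $f_Y(x)$ be the fraction of the sites at position $x$ that belong to $Y$. The following lemma supplies the tests. Its degree bound does not depend on $b$, and this is what keeps the rank bounded as $k\to\infty$.

**Lemma 3.** *Let $2\le p\le q$, $0<\eta<1$ and $d=\lceil100p^2/\eta^2\rceil$. There is a family $\mathcal T$ of $p$-sets of sites, called tests, with the following properties.*

- *The positions of the sites in each test form a rainbow tuple.*
- *Each site belongs to at most $d$ tests.*
- *A set $Y\subseteq X$ contains a test whenever $\mathbb E\prod_{i=1}^pf_Y(x^i)\ge\eta$ for a uniformly random rainbow tuple $(x^1,\dots,x^p)$.*

*Proof.* Draw $R=\lceil8|X|/\eta\rceil$ independent samples. Each sample is obtained by choosing a uniform rainbow tuple and then a uniform site at each of its positions.

Fix $Y$ satisfying the stated inequality. By the Chernoff bound, $Y$ contains more than $\eta R/2$ samples except with probability $e^{-\eta R/8}\le e^{-|X|}$. Thus this holds for all such $Y$ with probability at least $1-(2/e)^{|X|}>1/2$.

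Delete every sample having a site that lies in more than $d$ samples. Given a sample and one of its sites, the expected number of samples containing that site is at most $1+pR/|X|\le10p/\eta$. So each sample is deleted with probability at most $10p^2/(\eta d)\le\eta/10$. By Markov's inequality, fewer than $\eta R/2$ samples are deleted with probability at least $4/5$.

Both events therefore occur for some outcome, and its surviving samples form $\mathcal T$. □

In each proof below, we first fix a sufficiently large $q$, together with $m$ and $t$, and then let $b$ be arbitrarily large.

## 4 Proof of Theorem 2

In this section and the next, $q$ is even, $t=2$, and $\mathcal T$ is given by Lemma 3 with $p=2$ and $\eta=q^{-4}$. Thus $d=400q^8$, and there are $k|X|/(2q)$ lines.

Large independent sets in powers of complete graphs are known to be close to states [1, 10]. We need a version for our sampled tests, and we prove it directly.

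**Lemma 4.** *Let $q$ be sufficiently large. If $Y\subseteq X$ contains no test, then $|Y\setminus X_\sigma|\le q^{-5/4}|X|$ for some state $\sigma$.*

*Proof.* Put $f=f_Y$ and $\alpha=\mathbb Ef$. We may assume $\alpha>q^{-5/4}$. By Lemma 3, a random rainbow pair satisfies $\mathbb Ef(x)f(y)<q^{-4}$. Hence (2) and (3) give

$$\alpha^2-\theta\alpha<q^{-4},\qquad \alpha^2-\theta W_1(f)-\theta^3\alpha<q^{-4}.$$

The first inequality implies $\alpha\le2/q$. The second then implies

$$W_1(f)\ge q\alpha^2/2\ge q^{-1/4}\alpha/2.$$

Let $\sigma=(s,a)$ maximize $f[\sigma]$, and put $\mu=f[\sigma]$. Lemma 1 gives $3\alpha+\mu^2\ge q^{-3/4}/8$, so $\mu\ge q^{-3/8}/4$.

Let $f_0$ be the restriction of $f$ to $x_s=a$, and let $f_1$ be the average of its other $q-1$ restrictions in coordinate $s$. Both are functions on $\mathbb Z_q^{N-1}$. Write $\nu=\mathbb Ef_1$. Keeping only the pairs with $x_s=a$, and using (3) and the Cauchy–Schwarz inequality, we get

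$$q^{-4}>\mathbb Ef(x)f(y)\ge\frac1q\left(\mu\nu-\theta\sqrt{\mu\nu}\right).$$

It follows that $\sqrt{\mu\nu}\le2/q$. Therefore

$$|Y\setminus X_\sigma|/|X|\le\nu\le16q^{-13/8}\le q^{-5/4}.\qquad\square$$

Put $z=(\ln q)/10$ and $m=\lceil2z\rceil$. Define $H$ on the vertex set $X\cup\mathcal T$ as follows. For each line, $H$ has one hyperedge, consisting of the two sites of the line and all tests that contain either site. The rank of $H$ is at most $2+2d$.

A test has at most one site in $X_\sigma$. By (i), each $M_\sigma$ is therefore a matching of $H$. Property (ii) gives $\chi'_f(H)\le k$, and the degree of a site gives $\chi'_f(H)\ge b$.

Let $F$ be any matching of $H$, and let $Y$ be the union of its lines. Two sites on the same line do not form a test, because their positions agree on a block. Two sites on different lines of $F$ do not form a test, because the corresponding hyperedges are disjoint. So Lemma 4 applies to $Y$ and gives a state $\sigma$. The lines of $F$ are disjoint, and each one outside $M_\sigma$ has a site outside $X_\sigma$. Hence

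$$|F\setminus M_\sigma|\le q^{-5/4}|X|.\tag{5}$$

Suppose that at most $zk$ matchings cover all hyperedges. Choose a state satisfying (5) for each of them. At most $zkq^{-5/4}|X|$ lines lie outside all the chosen sets $M_\sigma$. Dividing by the number of lines and applying Lemma 2, we obtain

$$2zq^{-1/4}\ge(1-z/m)^m-m^2/N\ge e^{-2z}-m^2/N=q^{-1/5}-m^2/N.$$

This is false when $q$, and then $b$, are sufficiently large. Thus $\chi'(H)>zk\ge z\chi'_f(H)$.

Given $\gamma$, choose the largest even $q$ with $2+800q^8\le\gamma$. Then $z\ge(\ln\gamma)/100$ for large $\gamma$, which proves Theorem 2.

## 5 Proof of Theorem 3

Keep the parameters of Section 4, except that now $m=4$. Fix an even $q$ for which Lemma 4 holds and $q^{-1/4}\le1/160$. We replace each site by the cycle gadget from the standard NP-hardness proof for three-dimensional matching [9].

**Construction 2: A hypergraph of rank 3**

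**Input:** The sites, lines and tests above.

**Output:** A hypergraph $H=(V,E)$.

**Step 1:** Create a vertex for each test. For each site $v$, create a *port* $v_0$ and *cycle vertices* $v_1,\dots,v_{2d}$, with $v_{2d+1}=v_1$.

**Step 2:** For each site $v$ and $1\le i\le d$, create an *on-edge* with multiplicity $b$. It consists of $v_{2i-1}$, $v_{2i}$ and the $i$th test containing $v$, if there is one.

**Step 3:** For each site $v$ and $1\le i\le d$, create an *off-edge* with multiplicity $k-b$. It consists of $v_{2i}$ and $v_{2i+1}$, together with $v_0$ when $i=1$.

**Step 4:** For each line $\{v,w\}$, create one *line edge* $\{v_0,w_0\}$.

**Step 5:** For each test, create a singleton hyperedge on it with multiplicity $k-2b$.

This hypergraph has rank 3 and is $k$-regular. It has $n\le3d|X|$ vertices.

A state $\sigma$ defines a perfect matching, up to the choice of parallel copies. Take the on-edges of the sites in $X_\sigma$, the off-edges of the other sites, the line edges of $M_\sigma$, and the singletons of the tests disjoint from $X_\sigma$.

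Choose $\sigma$ and the copies uniformly at random. A site is in $X_\sigma$ with probability $b/k$, a test meets $X_\sigma$ with probability $2b/k$, and a line is in $M_\sigma$ with probability $1/k$. So every hyperedge is chosen with probability exactly $1/k$. Together with regularity, this proves $\chi'_f(H)=\xi_f(H)=k$.

Define the *defect* of $F\subseteq E$ by $D(F)=\sum_{u\in V}|\deg_F(u)-1|$.

**Lemma 5.** *For each $F\subseteq E$ there is a state $\sigma$ such that at most $3D(F)+q^{-5/4}|X|$ line edges of $F$ are outside $M_\sigma$.*

*Proof.* Call a site *clean* if its port, its cycle vertices and all its tests have degree 1 in $F$. At most $2D(F)$ sites are not clean. Their ports have total degree at most $3D(F)$.

Let $Y$ consist of the clean sites whose port is covered by a line edge of $F$. The cycle of a clean site is perfectly matched, so $F$ uses either all its on-edges or all its off-edges, one copy of each. For a site in $Y$ the second option would cover the port twice, so the first one holds. Two sites in $Y$ therefore cannot form a test, since that test would be covered twice.

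Take $\sigma$ from Lemma 4. The line edges of $F$ joining two clean sites are pairwise disjoint, and each one outside $M_\sigma$ has a site in $Y\setminus X_\sigma$. This gives the bound. □

Now partition $E$ into $F_1,\dots,F_h$ with $h\le2k$, and choose a state for each part by Lemma 5. By Lemma 2, for large $b$ at least a $1/20$ fraction of the lines lies outside all the chosen sets $M_\sigma$. Hence

$$\frac{k|X|}{40q}\le3\sum_{i=1}^hD(F_i)+2kq^{-5/4}|X|\le3\sum_{i=1}^hD(F_i)+\frac{k|X|}{80q}.$$

With $c=1/(720qd)$, this gives

$$\sum_{i=1}^hD(F_i)\ge ckn.\tag{6}$$

If all parts are matchings, the left side of (6) equals $(h-k)n$. Thus $\chi'(H)\ge(1+c)k$.

If all parts are covers, the left side equals $(k-h)n$. Any family of disjoint covers has at most $k$ members and extends to a partition into as many covers. Thus $\xi(H)\le(1-c)k$.

The statement about $H^+$ follows from (1). This proves Theorem 3.

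## 6 Proof of Theorem 4

A cover may mix several states, so we need a counterpart of Lemma 4 that accounts for all of them. For $f:\Omega\to[0,1]$, call a state $\sigma$ *heavy* if $f[\sigma]>q^{-1/8}$. Let $\mathcal S(f)$ be the set of heavy states, and put $J=4q^{1/4}\ln q$.

**Lemma 6.** *Let $q$ be sufficiently large, and let $f:\Omega\to[0,1]$ have mean $\alpha\le(\ln q)/q$. Then*

$$|\mathcal S(f)|\le J,\qquad\sum_{\sigma\in\mathcal S(f)}f[\sigma]\le q\alpha+1.\tag{7}$$

*Moreover, a uniformly random rainbow $q$-tuple satisfies*

$$\mathbb E\prod_{i=1}^q(1-f(x^i))\ge(1-\alpha)^q\prod_{\sigma\in\mathcal S(f)}(1-f[\sigma])-q^{-1/25}.\tag{8}$$

*Proof.* A heavy state has $f[\sigma]-\alpha\ge q^{-1/8}/2$. So (2) gives the first bound in (7).

Let $S(x)$ be the set of heavy states containing $x$, and put $r(x)=\binom{|S(x)|}{2}$. Two distinct states intersect in measure at most $q^{-2}$, so $\mathbb Er\le J^2/(2q^2)$. Since $|S(x)|\le1+r(x)$,

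$$\sum_{\sigma\in\mathcal S(f)}f[\sigma]=q\,\mathbb E\big[f(x)|S(x)|\big]\le q\alpha+\frac{J^2}{2q}\le q\alpha+1.$$

We turn to (8). Let $f'$ equal $f$ outside the heavy states and 0 on them, and put $\alpha'=\mathbb Ef'\le\alpha$. Every state has $f'[\sigma]\le q^{-1/8}$. Hence Lemma 1 gives

$$W_1(f')\le2\alpha q^{-1/12}.\tag{9}$$

For a heavy state $\sigma$ and a set $S$ of heavy states, define

$$\phi_\sigma(x)=\mathbf 1_\sigma(x)\,(f[\sigma]-f(x)),\qquad w(S)=\prod_{\sigma\in S}(1-f[\sigma]).$$

Whenever $S(x)\subseteq S$, we have

$$(1-f(x))\,w(S\setminus S(x))\ge(1-f'(x))\,w(S)+\sum_{\sigma\in S}\phi_\sigma(x)\,w(S\setminus\{\sigma\})-3r(x).\tag{10}$$

Indeed, equality holds if $|S(x)|\le1$. Otherwise the right side is at most $1+|S(x)|-3r(x)\le0$.

Reveal $x^1,\dots,x^q$ in order. Let $S_i$ be the set of heavy states containing none of $x^1,\dots,x^i$, and put

$$P_i=\mathbb E\Big[w(S_i)\prod_{j\le i}(1-f(x^j))\Big].$$

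Each state contains exactly one point of the tuple. So $P_0=w(\mathcal S(f))$, and $P_q$ is the left side of (8).

After $i$ points have been revealed, the unused values form a random box of side $u=q-i$. Given the past, $x^{i+1}$ is uniform on this box, and $S(x^{i+1})\subseteq S_i$. Average (10) over the box with $S=S_i$, multiply by $\prod_{j\le i}(1-f(x^j))\in[0,1]$, and take expectations. We obtain $P_{i+1}\ge(1-\alpha)P_i-\epsilon_u$, where

$$\epsilon_u=\mathbb E|\langle f'\rangle-\alpha'|+\sum_{\sigma\in\mathcal S(f)}\mathbb E|\langle\phi_\sigma\rangle|+3\,\mathbb Er.$$

By (4), the first term is at most $\sqrt{W_1(f')/u}+\sqrt\alpha/u$.

For the second term, let $\sigma=(s,a)$. The average $\langle\phi_\sigma\rangle$ is zero unless side $s$ contains $a$, which has probability $u/q$. In that case it is $1/u$ times the difference between $f[\sigma]$ and the average of $f|_{x_s=a}$ over the other sides. By (4), this difference has expected absolute value at most $u^{-1/2}$. Hence $\mathbb E|\langle\phi_\sigma\rangle|\le1/(q\sqrt u)$.

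Summing over $u$ and using (9), we get

$$\sum_{u=1}^q\epsilon_u\le2\sqrt{2\ln q}\;q^{-1/24}+\sqrt\alpha\,(1+\ln q)+\frac{2J}{\sqrt q}+\frac{3J^2}{2q}\le q^{-1/25}$$

for large $q$. This proves (8). □

Apply Construction 1 with $m=2$ and $t=q$. Apply Lemma 3 with $p=q$ and $\eta=q^{-1/25}$. Define $H$ on the vertex set $\mathcal T$ by giving each line a hyperedge that consists of all tests meeting the line. Empty hyperedges may be discarded at the end, since they affect neither $\xi$ nor $\xi_f$. For large $q$, the rank of $H$ is at most $qd<q^4$.

Every test has a site in every $X_\sigma$. So each $M_\sigma$ is a cover by (i), and $\xi_f(H)\ge k$ by (ii). Put $\ell=|X|/q^2$. Then $|M_\sigma|=\ell$, $|X_\sigma|=q\ell$, and there are $k\ell$ lines.

Let $L=\lfloor(\ln q)/2000\rfloor$, take $b$ divisible by $L$, and put $h=k/L$. Suppose that $H$ has $h$ disjoint covers. At least $h/2$ of them have at most $2L\ell$ lines each, and we keep only these. For a kept cover $F_i$, let $Y_i$ be the union of its lines and put $f_i=f_{Y_i}$. The mean $\alpha_i$ of $f_i$ is at most $2L/q$, so Lemma 6 applies to $f_i$.

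**Lemma 7.** *Let $b$ be sufficiently large. For $1/(40L)\le\delta\le1/32$, at most $10\delta k$ pairs $(i,\sigma)$ satisfy $f_i[\sigma]\ge1-\delta$.*

*Proof.* For such a pair, $Y_i$ has at least $(1-\delta)q\ell$ sites in $X_\sigma$. By (iii), the lines of $F_i$ outside $M_\sigma$ supply at most $2L\ell$ of them. Since $2L/q\le\delta$ for large $q$,

$$|F_i\cap M_\sigma|\ge(1-2\delta)\ell.$$

Suppose that the lemma fails. Select $zk$ such pairs, where $10\delta<z\le1$. The sets $F_i\cap M_\sigma$ with different indices $i$ are disjoint. Each index occurs in at most $J$ pairs, because the states involved are heavy for $f_i$. For distinct states,

$$|M_\sigma\cap M_{\sigma'}|\le\frac{\ell}{q(N-1)}\le\frac\ell k.$$

So the selected sets together contain at least a $z(1-2\delta-J/k)$ fraction of all lines. By Lemma 2 this fraction is at most $z-z^2/4+4/N$. Therefore

$$z\,(z/4-2\delta-J/k)\le4/N.$$

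For large $b$ we have $J/k\le\delta/4$ and $4/N<\delta^2$. The left side then exceeds $\delta^2$, a contradiction. □

By Lemma 7, at most $h/4$ kept covers have a state with $f_i[\sigma]\ge1-1/(40L)$. Discard them. At least $h/4$ covers remain, and we estimate

$$Z=\sum_{i\text{ remaining}}\ \sum_{\sigma\in\mathcal S(f_i)}-\ln(1-f_i[\sigma]).$$

A term with $1-f_i[\sigma]>1/32$ is at most $4f_i[\sigma]$. By (7), these terms sum to at most $4(2L+1)h\le12k$.

Every other term has $2^{-j-1}<1-f_i[\sigma]\le2^{-j}$ for some $j\ge5$ with $2^{-j}\ge1/(40L)$. By Lemma 7, these terms sum to at most

$$10k\sum_{j\ge5}(j+1)2^{-j}<5k.$$

Thus $Z\le17k$, and some remaining cover $F_i$ contributes at most $68L$ to $Z$. We also have $(1-\alpha_i)^q\ge e^{-4L}$. For this cover and large $q$, inequality (8) gives

$$\mathbb E\prod_{j=1}^q(1-f_i(x^j))\ge e^{-72L}-q^{-1/25}\ge q^{-0.036}-q^{-0.04}\ge\eta.$$

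By Lemma 3, the set $X\setminus Y_i$ contains a test. No hyperedge of $F_i$ contains this test, so $F_i$ is not a cover. This contradiction shows that $\xi(H)<k/L\le\xi_f(H)/L$.

Given $\gamma$, take $q=\lfloor\gamma^{1/4}\rfloor$. Then both $H$ and $H^+$ have rank at most $\gamma$, and $L\ge(\ln\gamma)/10^4$ for large $\gamma$. Together with (1), this proves Theorem 4.

## 7 Discussion

Hypertree packings are integral because hypertrees are the bases of a matroid. Our results show that, without this structure, bounded rank and a large packing value do not restore even approximate integrality. This does not affect algorithms such as that of [8], which pack hypertrees.

Several questions are not settled here. For connected spanning sub-hypergraphs, there is no asymptotic gap at rank 2 and there is one at rank 4, but our construction does not decide rank 3. For the chromatic index, Theorem 2 and greedy coloring place the worst asymptotic ratio between $\Omega(\log\gamma)$ and $\gamma$. We have not optimized the constants, and the constant in Theorem 3 is extremely small.

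Finally, the number of vertices in our examples is at least exponential in the fractional value. The examples therefore do not rule out Conjecture 1 for hypergraphs whose number of vertices is polynomial in $\chi'_f$.

## References

[1] N. Alon, I. Dinur, E. Friedgut, and B. Sudakov. Graph products, Fourier analysis and spectral techniques. *Geometric and Functional Analysis*, 14:913–940, 2004.

[2] N. Bansal and S. Khot. Inapproximability of hypergraph vertex cover and applications to scheduling problems. In *Proceedings of ICALP*, 2010.

[3] M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability—towards tight results. *SIAM Journal on Computing*, 27:804–915, 1998.

[4] B. Bollobás, D. Pritchard, T. Rothvoß, and A. Scott. Cover-decomposition and polychromatic numbers. *SIAM Journal on Discrete Mathematics*, 27:240–256, 2013. arXiv:1009.6144.

[5] G. Călinescu, C. Chekuri, and J. Vondrák. Disjoint bases in a polymatroid. *Random Structures & Algorithms*, 35:418–430, 2009.

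[6] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing*, 32:172–195, 2002.

[7] A. Frank, T. Király, and M. Kriesell. On decomposing a hypergraph into $k$ connected sub-hypergraphs. *Discrete Applied Mathematics*, 131:373–383, 2003.

[8] T. Fukunaga. Computing minimum multiway cuts in hypergraphs from hypertree packings. Technical Report 2009-016, Department of Applied Mathematics and Physics, Kyoto University, 2009.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[10] M. Ghandehari and H. Hatami. Fourier analysis and large independent sets in powers of complete graphs. *Journal of Combinatorial Theory, Series B*, 98:164–172, 2008.

[11] J. Kahn. Asymptotics of hypergraph matching, covering and coloring problems. In *Proceedings of the International Congress of Mathematicians (Zürich, 1994)*, pages 1353–1362, 1995.

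[12] J. Kahn. Asymptotics of the chromatic index for multigraphs. *Journal of Combinatorial Theory, Series B*, 68:233–254, 1996.

[13] D. Y. Kang, T. Kelly, D. Kühn, A. Methuku, and D. Osthus. Graph and hypergraph colouring via nibble methods: a survey. arXiv:2106.13733, 2021.

[14] P. Keevash, N. Lifshitz, E. Long, and D. Minzer. Hypercontractivity for global functions and sharp thresholds. *Journal of the American Mathematical Society*, 37:245–279, 2024.

[15] N. Pippenger and J. Spencer. Asymptotic behavior of the chromatic index for hypergraphs. *Journal of Combinatorial Theory, Series A*, 51:24–42, 1989.

[16] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proceedings of the 33rd Annual ACM Symposium on Theory of Computing*, pages 453–461, 2001.
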